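\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\md}{\mathsf{d}}
\newcommand{\ess}{\mathfrak{s}}
\newcommand{\Phat}{\widehat{P}}
\newcommand{\Uhat}{\widehat{U}}
\newcommand{\Vrel}{V_{\mathrm{rel}}}
\newcommand{\Palt}{P^{\mathrm{alt}}}
\newcommand{\BF}{\mathrm{BF}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}

\title{Self-certifying particle filters and particle Metropolis--Hastings
via one-step envelopes and ghost particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

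\begin{document}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
With complete, exact observations, the alive particle filter controls the
relative variance of its likelihood estimator whatever the model. With partial
or noisy observations this guarantee is lost: the estimate can be wrong by an
exponential factor while the output looks healthy. We restore the guarantee
under an envelope assumption, namely that each weighted one-step transition is
dominated by a known multiple of a distribution that can be simulated. No mixing
is required, and an envelope exists whenever finitely many hidden states are
compatible with each observation. We add a \emph{ghost} particle, which carries
the envelope, at each step of the Frankenfilter. If $\alpha$ is the probability
that the selected lineage avoids every ghost, then the unmodified filter has
relative variance at most $1/\alpha-1$. This certificate leads to an unbiased
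estimator of any positive likelihood with a prescribed bound on its relative
variance. It also leads to an exact particle Metropolis--Hastings kernel, for a
continuous parameter, whose right spectral gap is at least a quarter of that of
the ideal marginal chain. Neither needs tuning, and neither guarantee requires
the model to be correct. With $d$ hidden states and $T$ observations, the mean
number of simulations per estimate, or per stationary iteration, is $O(dT^2)$
times a Bayes factor against the model; if the model is correct, this factor has
mean at most one. For partial, exact observations of time-inhomogeneous chains
we also prove lower bounds. One of them shows that, with infinitely many
compatible states and no envelope, a method that is reliable for all models has
a cost of at least the order of the reciprocal of the likelihood.
\end{abstract}

\section{Introduction}
\label{sec.intro}

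Let $X_1,\dots,X_T$ be a hidden Markov chain on $\cX$, with initial law $p_1$
and transition kernels $p_t(\cdot|x)$ from which we can simulate. The
observation $y_t$ has conditional density $f(y_t|X_t)$. Writing
$w_t(x):=f(y_t|x)$, define
\[
\gamma(\md x_{1:T}):=p_1(\md x_1)\prod_{t=2}^Tp_t(\md x_t|x_{t-1})
\prod_{t=1}^Tw_t(x_t).
\]
The likelihood, $P=P(y_{1:T})$, is the total mass of $\gamma$, and the smoothing
distribution is $\pi:=\gamma/P$. A particle filter supplies an unbiased
estimator, $\Phat$, for use in particle Metropolis--Hastings \citep{ADH2010}.
The efficiency of that algorithm is closely tied to the relative variance,
$\Vrel:=\Var[\Phat]/P^2$ \citep{She2024}.

The alive particle filter \citep{LO2005,AK2011,Alive2015} keeps simulating at
each time until it has collected $\ess$ successes. The Frankenfilter of
\citet{SGL2026} adds a cap, $m_+$, on the number of simulations, allows general
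weights, and remains unbiased. When the whole state is observed exactly, these
authors show that $\ess\approx T$ controls $\Vrel$ for every system and every
parameter value, provided that the cap is rarely reached.

When part of the state is hidden, their bound contains a further term that the
stopping rule does not control, a limitation they note in their discussion.
Counting successes ensures that the particles agree with the current
observation. It does not ensure that they include the hidden states that later
observations will need, and if those states are never simulated then nothing in
the output reveals their absence. We ask whether a filter can nevertheless find
out, for the data at hand, that it has worked hard enough. It can, given the
following information.

\begin{assumption}[envelope]
\label{ass.env}
For $t=1,\dots,T$ we know a constant $K_t\in(0,\infty)$, and can simulate from a
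probability distribution $\nu_t$, such that
\[
w_t(x)\,p_{t+1}(\cdot|x)\le K_t\,\nu_t(\cdot)\qquad\text{for all }x\in\cX.
\]
\end{assumption}

Here $X_{T+1}$ takes a single, dummy value, so for $t=T$ the condition is just
$w_T\le K_T$. No lower bound is placed on the transitions; the chain may be
reducible and may never forget its initial state. If only finitely many states
have $w_t(x)>0$, we may take
\begin{equation}
\label{eqn.finite}
K_t=\sum_x w_t(x),\qquad \nu_t=\frac{1}{K_t}\sum_xw_t(x)\,p_{t+1}(\cdot|x).
\end{equation}
To draw from this $\nu_t$, choose a state and run the simulator from it. (If the
sum is zero then $P=0$, and the parameter value is rejected without simulation.)
Section \ref{sec.gauss} gives an envelope on a continuous, unbounded space.

\textbf{Notation and conventions}. The parameter, $\theta$, is omitted until
Section \ref{sec.mcmc}. We write $\eta(g)$ for the integral of $g$ under $\eta$,
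and $p_t(g|x)$ for its integral under $p_t(\cdot|x)$. All functions and kernels
are jointly measurable in their arguments. One \emph{simulation} is one draw
from $p_1$, from some $p_t(\cdot|x)$ or from some $\nu_t$.

\subsection{Existing guarantees and diagnostics}

Non-asymptotic bounds for particle filters and particle MCMC include those of
\citet{CDG2011}, \citet{Alive2015}, \citet{LDM2015} and \citet{ALV2018}. They
involve stability or moment constants of the model, which the user rarely knows.
The variance can be estimated from the output \citep{CL2013,LW2018}, but such
estimates are consistent only as the number of particles grows. They can be
small when the error is huge, as \citet{CD2018} explain for importance sampling.
Stochastic upper bounds on the likelihood can be computed from an exact
posterior draw, and so for simulated data \citep{GGA2015,CM2016}. For a single
bounded mean, \citet{DKLR2000} give a stopping rule with guaranteed relative
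error. Applied to an indicator that the whole path matches the data, it costs of
order $1/P$.

In rejection sampling, an acceptance probability of $\alpha$ implies a relative
variance of at most $1/\alpha-1$ for the importance weight. \citet{Chan2026}
uses this for state-space models, with an envelope for the entire path. We
obtain the same inequality for an interacting particle system from one-step
envelopes.

The closest precursor to our construction is the perfect sampler of
\citet{ACDR2012}, which bounds the offspring of a reference path in a branching
system by maximising over reference paths. Our ghost also dominates an unknown
reference path. That work proves no complexity bound or variance guarantee. The
perfect sampler of \citet{LDL2014} needs a minorisation constant as an input.
Injecting extra particles is a familiar heuristic in robotics \citep{LV2000}.

For a single indicator likelihood, \citet{LL2014} show that pseudo-marginal
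kernels with fixed effort can have no spectral gap. They also show that, under
conditions on the prior and the proposal, the `1-hit' kernel inherits one from
the ideal chain. They bound its cost by the reciprocal of the marginal
likelihood, which is typically exponential in $T$. \citet{SG2025} implement the
ideal Barker chain at polynomial cost for likelihoods that factorise into
simulable terms. Partial observation generally removes such a factorisation.

\subsection{Contribution and outline}

Section \ref{sec.ghost} introduces the ghost filter and proves the certificate
(Theorem \ref{thm.cert}). Section \ref{sec.tune} uses it to build an estimator
with guaranteed relative variance (Theorem \ref{thm.var}) and a Markov kernel
with a guaranteed fraction of the ideal spectral gap (Theorem \ref{thm.mcmc}).
All three require Assumption \ref{ass.env}, but no stability condition and no
link between the model and the data beyond a positive likelihood. We know of no
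earlier particle method with these guarantees. The difficulty of the problem
appears only in the running time, which Theorem \ref{thm.cost} bounds from
above. Theorem \ref{thm.lower} gives lower bounds for likelihood estimation with
partial, exact observations. Section \ref{sec.examples} works through three
examples and Section \ref{sec.disc} discusses limitations.

\section{The ghost filter}
\label{sec.ghost}

We begin with one step, where the main idea is easiest to see, and then treat a
sequence of observations. Throughout, the success target is
$\ess\in[10,\infty]$, the cap is an integer $m_+\ge2$, and the amount of success
from a simulation lies in $[0,1]$. There is no minimum number of simulations.
The choice $\ess=\infty$ gives a fixed sample size, $m_+$.

\subsection{A single step}

Given simulations $X^1,X^2,\dots$ and a success function $s$, the Frankenfilter
discards the simulation that reaches the target. It therefore retains the first
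\begin{equation}
\label{eqn.n}
n:=\max\Big\{k\le m_+:\sum_{j=1}^ks(X^j)<\ess\Big\}\ge2
\end{equation}
of them. Discarding a simulation makes the average unbiased. We show that
\emph{adding} a few fictitious simulations of the largest possible value
controls the mean of its reciprocal. The prototype is $\E[n/(S+1)]\le1/p$ for
$S\sim\mathsf{Bin}(n,p)$ \citep{CS1972}. Let
\[
r(x):=\frac{s(x)}{\ess-2}+\frac1{m_+}.
\]

\begin{proposition}
\label{prop.one}
Fix $X^1$ arbitrarily, let $X^2,X^3,\dots$ be independent with law $\eta$, and
let $0\le g\le H$ for a constant $H\in(0,\infty)$. For $c\ge0$, put
$A_c:=\{\sum_{j=1}^ng(X^j)+cH\}/n$. Then
\begin{align}
\E[A_c]&\le\eta(g)+(c+1)H\eta(r),\label{eqn.up}\\
\E[1/A_5]&\le\frac{1}{\eta(g)+H\eta(r)}.\label{eqn.down}
\end{align}
\end{proposition}

The right-hand side of \eqref{eqn.up} with $c=0$ is the reciprocal of the
right-hand side of \eqref{eqn.down}. This match is the source of the
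certificate.

\textbf{Proof}: The first bound adapts the exchangeability arguments of
\citet{Pathak1976} and \citet{SGL2026}. The event $\{n=k\}$ is unchanged by
permuting $X^2,\dots,X^k$, so for any $u\ge0$,
\begin{equation}
\label{eqn.exch}
\E\Big[\frac1{n-1}\sum_{j=2}^nu(X^j)\Big]=\E[u(X^2)]=\eta(u).
\end{equation}
Either $n=m_+$ or $\sum_{j=2}^ns(X^j)\ge\ess-2$. In both cases
$\sum_{j=2}^nr(X^j)\ge(n-1)/n$. Since $g(X^1)\le H$,
\[
A_c\le\frac1{n-1}\sum_{j=2}^n\{g(X^j)+(c+1)Hr(X^j)\},
\]
and \eqref{eqn.up} follows from \eqref{eqn.exch}.

For the second bound, let $u:=g+Hr$, so that
$0<u\le\bar u:=H\{1+1/(\ess-2)+1/m_+\}$, and let $S:=\sum_{j=2}^{n+1}u(X^j)$.
Take $X'\sim\eta$, independent of everything else. For $j\ge2$, insert $X'$ into
the sequence at position $j$, moving the later terms along by one. The new
sequence has the same law as the old; call its values of $n$ and $S$,
respectively, $n_j$ and $S_j$. We need two facts.
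\begin{itemize}
\item The events $\{j\le n+1\}$ and $\{j\le n_j+1\}$ coincide, since each is the
same condition on the first $j-1$ terms.
\item The first $n_j$ new terms include the first $n_j-1$ old terms, so
$n_j\le n+1$ by \eqref{eqn.n}. On the above event, therefore,
$S_j=u(X')+\sum_{i=2}^{n_j}u(X^i)\le S+\bar u$.
\end{itemize}
Hence
\[
1=\sum_{j\ge2}\E\Big[\ind(j\le n+1)\frac{u(X^j)}{S}\Big]
=\sum_{j\ge2}\E\Big[\ind(j\le n+1)\frac{u(X')}{S_j}\Big]
\ge\eta(u)\,\E\Big[\frac{n}{S+\bar u}\Big].
\]
Finally, $\sum_{j=2}^nr(X^j)\le\ess/(\ess-2)+(m_+-1)/m_+$ and
$u(X^{n+1})\le\bar u$, so
\[
S+\bar u\le\sum_{j=2}^ng(X^j)
+H\Big\{2+\frac{\ess+2}{\ess-2}+\frac{m_++1}{m_+}\Big\}\le nA_5.
\]
The terms involving $\ess$ are absent when $\ess=\infty$. $\square$

\subsection{A sequence of partial or noisy observations}

Fix success functions $s_t:\cX\to[0,1]$. Algorithm \ref{alg.ghost} adds one
member, the \emph{ghost}, to each pool of ancestors. The ghost has weight $cK_t$
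and its children are drawn from $\nu_t$. A draw from the mixture $\eta_{t+1}$ is
made by first choosing a component, which is recorded as the ancestor. A
particle is \emph{genuine} if its ancestral line contains no ghost.

\begin{algorithm}[ht]
\caption{Frankenfilter with ghosts of weight $cK_t$}\label{alg.ghost}
\begin{algorithmic}[1]
\State $U_0\gets1$; $\eta_1\gets p_1$.
\For{$t$ in $1:T$}
\State Draw $x_t^1,x_t^2,\dots$ independently from $\eta_t$, until
$\sum_js_t(x_t^j)\ge\ess$ or $m_+$ are drawn.
\State $n_t\gets$ the number drawn, less one if the target $\ess$ was reached.
\State $W_t\gets\sum_{j=1}^{n_t}w_t(x_t^j)+cK_t$; $U_t\gets U_{t-1}W_t/n_t$.
\State $\eta_{t+1}\gets\big\{\sum_{j=1}^{n_t}w_t(x_t^j)\,p_{t+1}(\cdot|x_t^j)
+cK_t\nu_t\big\}/W_t$.
\EndFor
\State Draw one particle from $\eta_{T+1}$. The run \emph{passes} if this
particle is genuine.
\State \Return $U_T$ and, if the run passes, the particle's ancestral path,
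$X^*_{1:T}$.
\end{algorithmic}
\end{algorithm}

With $c=0$ this is the Frankenfilter, and we write $\Phat:=U_T$; if some $W_t=0$
it returns $\Phat=0$ and no path. With $c=5$ we call it the \emph{ghost filter}
and write $\Uhat:=U_T$. Both use at most $Tm_+$ simulations.

The \emph{conditional} version of either filter, given a path $x_{1:T}$ with
positive weights, sets $x_t^1=x_t$ for each $t$ instead of drawing it. It is
otherwise unchanged; in particular, the success of $x_t^1$ counts towards the
target.

The analysis uses an inflated likelihood, in which the hidden chain may restart
from $\nu_t$. Let $r_t:=s_t/(\ess-2)+1/m_+$. For $\lambda\ge0$, set
$h^\lambda_{T+1}=1$ and
\begin{equation}
\label{eqn.L}
h_t^\lambda(x):=w_t(x)\,p_{t+1}(h^\lambda_{t+1}|x)
+\lambda\,r_t(x)K_t\,\nu_t(h^\lambda_{t+1}),
\qquad L(\lambda):=p_1(h_1^\lambda).
\end{equation}
Then $L$ is a polynomial with non-negative coefficients and $L(0)=P$. No
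algorithm below evaluates it.

\begin{theorem}
\label{thm.cert}
Suppose that Assumption \ref{ass.env} holds and $P>0$. Let $\alpha$ be the
probability that the ghost filter passes.
\begin{enumerate}
\item[(i)] $\E[1/\Uhat]\le1/P$. Hence $\Prob(P\le\Uhat/\delta)\ge1-\delta$ for
each $\delta\in(0,1)$.
\item[(ii)] $P/L(6)\le\alpha\le P/L(1)$.
\item[(iii)] The Frankenfilter with the same settings has $\E[\Phat]=P$ and, for
all measurable $A$,
\[
1+\Vrel\le\frac{L(1)}{P}\le\frac1\alpha,\qquad
\Prob(X^*_{1:T}\in A)\ge\frac{P}{L(1)}\,\pi(A)\ge\alpha\,\pi(A).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app.cert}. Part (i) is an upper confidence bound
for the likelihood that needs no posterior draw. Part (iii) gives a
finite-sample test. For example, if $\Vrel>1$, then five independent runs of the
ghost filter all pass with probability below $1/32$, however rare the paths
responsible for the variance. The lower bound in (ii) shows that passing becomes
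likely as $\ess$ and $m_+$ grow.

\section{Tuning}
\label{sec.tune}

Fix any initial settings, $\ess$ and $m_+$, and let $L$ refer to these. For an
integer $z\ge1$, to run a filter \emph{at scale $z$} is to use the target
$2+z(\ess-2)$ and the cap $zm_+$. This divides each $r_t$ by $z$, and so
replaces $L(\lambda)$ with $L(\lambda/z)$. Below, $b\ge1$ is an integer that
sets the accuracy.

\subsection{A guaranteed relative variance}

\begin{algorithm}[ht]
\caption{Self-tuning Frankenfilter}\label{alg.var}
\begin{algorithmic}[1]
\State For $k=0,1,\dots$, run the ghost filter twice, independently, at scale
$2^k$. Stop at the first $k$, called $J$, for which both runs pass.
\State \Return the output of a fresh Frankenfilter at scale $b2^J$.
\end{algorithmic}
\end{algorithm}

The cost of Algorithm \ref{alg.var} is governed by the scale beyond which
restarts no longer double the likelihood:
\begin{equation}
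\label{eqn.R}
R:=\inf\{z\in[1,\infty):L(1/z)\le2P\}.
\end{equation}

\begin{theorem}
\label{thm.var}
Suppose that Assumption \ref{ass.env} holds and $P>0$. Then $R<\infty$, and
Algorithm \ref{alg.var} satisfies
\[
\E[\Phat]=P,\qquad\Vrel\le\frac2b,\qquad
\Prob(X^*_{1:T}\in\cdot)\ge\frac{b}{b+2}\,\pi(\cdot).
\]
Its expected number of simulations is at most $60(b+4)Tm_+R$.
\end{theorem}

The proof is in Appendix \ref{app.var}. A pilot stage can always stop too early,
and the variance given such an error may be arbitrarily large. Here, however,
the probability of one pass is at most the reciprocal of the relative second
moment. The first pass thus cancels a large variance, and the second makes the
contributions from the different scales summable.

\subsection{A guaranteed spectral gap}
\label{sec.mcmc}

Let $\theta$ be a Euclidean parameter with prior density $\pi_0$, and let
$q(\theta'|\theta)$ be a proposal density, both with respect to Lebesgue
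measure. Envelopes may depend on $\theta$. Suppose that
$\overline P:=\int\pi_0(\theta)P_\theta\,\md\theta\in(0,\infty)$. The joint
posterior is
\[
\Pi(\md\theta,\md x):=\pi_0(\theta)\,\gamma_\theta(\md x)\,\md\theta/\overline P,
\qquad x=x_{1:T}.
\]
Applying Algorithm \ref{alg.var} to each proposal would be wasteful, and it
would never stop if $P_{\theta'}=0$. A poor proposal needs only enough work to
establish that it is poor. Algorithm \ref{alg.mcmc} therefore certifies the
current and proposed values together. As in the 1-hit kernel \citep{LL2014}, the
effort is chosen symmetrically in the two values. A conditional filter then
allows the effort to change between iterations, as in \citet{CRGP2015}.

\begin{algorithm}[ht]
\caption{Self-tuning particle Metropolis--Hastings: one step from
$(\theta,x)$}\label{alg.mcmc}
\begin{algorithmic}[1]
\State Draw $\theta'\sim q(\cdot|\theta)$. Set
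$a=\pi_0(\theta)q(\theta'|\theta)$ and $a'=\pi_0(\theta')q(\theta|\theta')$.
Reject if $a'=0$.
\State A \emph{trial} runs independent ghost filters at $\theta$ and $\theta'$,
and selects one with probabilities proportional to $a\Uhat$ and $a'\Uhat'$. It
succeeds if the selected run passes.
\State For $k=0,1,\dots$, perform two independent trials at scale $2^k$. Stop at
the first $k$, called $J$, for which both succeed.
\State At scale $b2^J$, run the conditional Frankenfilter at $\theta$ given $x$
to obtain $\Phat$, and the Frankenfilter at $\theta'$ to obtain $\Phat'$ and a
path $x'$.
\State Move to $(\theta',x')$ with probability $\min\{1,a'\Phat'/(a\Phat)\}$.
\end{algorithmic}
\end{algorithm}

Call this kernel $\mathsf G$, and let $\mathsf M$ be the ideal
Metropolis--Hastings kernel on $\theta$, which uses $q$ and the exact
likelihood. For a reversible kernel $\mathsf K$, write
$\cE_{\mathsf K}(g):=\langle g,(I-\mathsf K)g\rangle$ for the Dirichlet form,
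$\Gap(\mathsf K):=\inf_g\cE_{\mathsf K}(g)/\Var[g]$ for the right spectral gap,
and $v(g,\mathsf K)$ for the asymptotic variance of the ergodic average of $g$.

\begin{theorem}
\label{thm.mcmc}
In this setting, suppose that Assumption \ref{ass.env} holds for each $\theta$
with $\pi_0(\theta)>0$. Then $\mathsf G$ is reversible with respect to $\Pi$
and, for $\Pi$-almost every $(\theta,x)$,
\begin{equation}
\label{eqn.minor}
\mathsf G(\theta,x;\md\theta',\md x')\ge\frac{b}{b+2}\;
q(\theta'|\theta)\,\frac{a'P_{\theta'}}{aP_\theta+a'P_{\theta'}}\;
\pi_{\theta'}(\md x')\,\md\theta'.
\end{equation}
Consequently, for every function $\phi$ of $\theta$ with finite posterior
variance,
\[
\Gap(\mathsf G)\ge\frac{b}{2b+4}\Gap(\mathsf M),\qquad
v(\phi,\mathsf G)+\Var[\phi]\le\frac{2b+4}{b}\{v(\phi,\mathsf M)+\Var[\phi]\}.
\]
\end{theorem}

The proof is in Appendix \ref{app.mcmc}. Apart from the factor $b/(b+2)$, the
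right-hand side of \eqref{eqn.minor} is an accepted move of the ideal chain of
\citet{Barker1965}, followed by a perfect draw of the hidden path. Taking $b=2$
retains at least a quarter of the ideal gap, for every prior and proposal.

\subsection{Cost, and evidence against the model}

By \eqref{eqn.R}, the cost is large when occasional restarts would greatly
improve the fit. We now express this in statistical terms. Suppose that $\nu_t$
is defined for all possible data and depends on them only through $y_{1:t}$. Let
$\rho_t(y|x)$ be any conditional probability densities, which may also depend on
$\theta$ and $y_{1:t-1}$. They are used only in the analysis.

In the \emph{alternative model}, at each time $t$, independently with
probability $1/(T+1)$, $Y_t$ is drawn from $\rho_t(\cdot|X_t)$ and then
$X_{t+1}$ from $\nu_t$. Otherwise both follow the original model. The
alternative thus allows about one outlier or change point in the record. Call
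its likelihood $\Palt_\theta$, and define the Bayes factors
\[
\BF_\theta:=\frac{\Palt_\theta}{P_\theta},\qquad
\overline{\BF}:=\frac{\int\pi_0(\theta)\Palt_\theta\,\md\theta}{\overline P}.
\]

\begin{theorem}
\label{thm.cost}
Suppose that, at the observed data, a constant $\Lambda$ satisfies
\begin{equation}
\label{eqn.Lambda}
m_+r_t(x)K_t\le\Lambda\,\rho_t(y_t|x)\qquad\text{for all $t$ and $x$}.
\end{equation}
Under the conditions of Theorem \ref{thm.var}, the expected number of
simulations in Algorithm \ref{alg.var} is at most
\[
60(b+4)\,T\,(m_++e\Lambda T\,\BF_\theta).
\]
Under those of Theorem \ref{thm.mcmc}, and if \eqref{eqn.Lambda} holds for all
$\theta$, the expected number in an iteration of Algorithm \ref{alg.mcmc}
started from $\Pi$ is at most
\[
120(b+4)\,T\,(m_++e\Lambda T\,\overline{\BF}),
\]
whatever the proposal. If the data are generated by the model at $\theta$ then
$\E[\BF_\theta]\le1$. If they are generated by the model with $\theta\sim\pi_0$
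then $\E[\overline{\BF}]\le1$.
\end{theorem}

The proof is in Appendix \ref{app.cost}. With $d$ states, the envelope
\eqref{eqn.finite} and $\ess=\infty$, we may take
$\rho_t(y|x)=d^{-1}\sum_{x'}f(y|x')$ and $\Lambda=d$. This gives:

\begin{corollary}
\label{cor.finite}
Let $|\cX|=d$, and use \eqref{eqn.finite} with $\ess=\infty$, $m_+=2$ and $b=2$.
Algorithm \ref{alg.var} has $\Vrel\le1$ for every data set with $P>0$. In the
setting of Section \ref{sec.mcmc}, $\Gap(\mathsf G)\ge\Gap(\mathsf M)/4$.
Averaged over data generated as in Theorem \ref{thm.cost}, an estimate or a
stationary iteration uses at most $CdT^2$ simulations, where $C$ is an absolute
constant.
\end{corollary}

\subsection{Lower bounds for partial, exact observations}

Let $\cX$ be countable and let $w_t$ be the indicator of a known, non-empty set
$C_t$. Consider randomised methods that learn about the chain only through
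independent draws from $p_1$ or $p_t(\cdot|x)$, with $t$ and $x$ chosen
adaptively. Call such a method \emph{reliable} if, for every choice of
$p_1,\dots,p_T$ with $P>0$, it stops almost surely and is within $P/2$ of $P$
with probability at least $3/4$. The kernels may differ from one time to
another, and unbiasedness is not required. When the $C_t$ are finite, Algorithm
\ref{alg.var} with \eqref{eqn.finite} and $b=32$ is reliable, by Chebyshev's
inequality.

\begin{theorem}
\label{thm.lower}
Let $N$ be the expected number of simulations made by a reliable method on a
given model with $P>0$.
\begin{enumerate}
\item[(i)] If $|C_t|\le K$ for all $t$, and $R$ is defined using
\eqref{eqn.finite}, $\ess=\infty$ and $m_+=2$, then $R\le6K\max(T,N)$.
\item[(ii)] If $|\cX|=d\ge2$, $T\ge4$, each $C_t$ is a single state and all
kernels of the given model are uniform, then $N\ge dT^2/32$.
\item[(iii)] If every $C_t$ is infinite and $P\le1/4$, then $N\ge1/(8P)$.
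\end{enumerate}
\end{theorem}

The proof, by standard two-point arguments, is in Appendix \ref{app.lower}. By
(i), on \emph{each} model and data set, Algorithm \ref{alg.var} costs
$O\{KT\max(T,N)\}$. Whenever it is exponentially expensive in $T$ for fixed $K$,
so is every reliable method. By (ii), the order $dT^2$ for likelihood estimation
in Corollary \ref{cor.finite} cannot be improved over this class. By (iii),
Assumption \ref{ass.env} cannot simply be dropped: reliability would then cost
as much as simulating whole paths until one matches the data, even on models for
which a particle filter works well.

\section{Examples}
\label{sec.examples}

The examples are analytical; we report no numerical experiments.

\subsection{Complete, exact observations}

Let $w_t=s_t$ be the indicator of $\{y_t\}$, and let $\bar p_t$ be the
probability of the $t$th observed transition. Then \eqref{eqn.finite} gives
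$K_t=1$, the recursion \eqref{eqn.L} factorises, and Theorem \ref{thm.cert}
yields
\[
1+\Vrel\le\frac{L(1)}P
=\prod_{t=1}^T\Big(1+\frac1{\ess-2}+\frac1{m_+\bar p_t}\Big).
\]
This recovers the advice of \citet{SGL2026} that $\ess$ and each $m_+\bar p_t$
should be at least of order $T$. Moreover, $L(6)/P\le\{L(1)/P\}^6$, so the ghost
filter then passes with probability bounded away from zero.

\subsection{A failure that the output cannot reveal}

Let $X_t=(Z,Y_t)$, where $Z\in\{0,1\}$ is hidden and constant and
$\Prob(Z=1)=\epsilon=2^{-T/2}$. If $Z=0$, the $Y_t$ are independent, fair bits;
if $Z=1$, they all equal $1$. We observe $T$ ones, so
$\epsilon\le P\le2\epsilon$.

Except with probability at most $m_+\epsilon$, the Frankenfilter never simulates
$Z=1$. It then behaves exactly as it would if $\epsilon=0$. With $\ess$ and
$m_+$ large multiples of $T$, repeated runs agree closely on a value near
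$2^{-T}$, which is too small by a factor of about $2^{T/2}$.

The ghost, by contrast, has children with $Z=1$. A restart at time $1$ shows
that $L(1)\ge1/m_+$, so $\alpha\le2m_+2^{-T/2}$ and the certificate is almost
always refused. It is also refused when $\epsilon=0$, although the filter is
then accurate. This caution is unavoidable, since it takes of order $1/\epsilon$
simulations to distinguish the two models.

\subsection{Nonlinear dynamics observed with noise}
\label{sec.gauss}

On $\mathbb R^k$, let $X_1$ be Gaussian,
$X_{t+1}\sim\mathsf N(\varphi(X_t),\tau^2I)$ and
$Y_t\sim\mathsf N(X_t,\sigma^2I)$. Suppose that $\varphi$ has a known Lipschitz
constant, $\ell$, which may exceed $1$. By the triangle and Cauchy--Schwarz
inequalities,
\[
\frac{\|x'-\varphi(y)\|^2}{\tau^2+\ell^2\sigma^2}
\le\frac{\|x'-\varphi(x)\|^2}{\tau^2}+\frac{\|x-y\|^2}{\sigma^2}.
\]
Assumption \ref{ass.env} therefore holds with
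\[
\nu_t=\mathsf N\big(\varphi(y_t),(\tau^2+\ell^2\sigma^2)I\big),\qquad
K_t=\Big(1+\frac{\ell^2\sigma^2}{\tau^2}\Big)^{k/2}\sup_xw_t(x).
\]
For data from the model, $\|Y_t-\varphi(Y_{t-1})\|$ has Gaussian tails,
uniformly in $t$. Let $\rho_t$ be uniform on a ball about $\varphi(y_{t-1})$, or
about $\E[X_1]$ if $t=1$. A radius of order $\{\log(2T/\delta)\}^{1/2}$ captures
all the observations with probability at least $1-\delta$. Take $\ess=\infty$
and $m_+=2$. By Theorem \ref{thm.cost} and Markov's inequality, with probability
at least $1-2\delta$ over the data, Algorithm \ref{alg.var} has expected cost
$O\{\delta^{-1}T^2\log^{k/2}(2T/\delta)\}$. The constant depends on $b$, $k$,
$\ell$, $\sigma$, $\tau$ and the variance of $X_1$.

\section{Discussion}
\label{sec.disc}

The alive filter adapts to the difficulty of matching the current observation.
Ghosts let a filter adapt also to the risk of having missed hidden states that
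matter later. They start lineages from the envelope at every time, and the
certificate is granted when the genuine lineages survive this competition. Under
Assumption \ref{ass.env}, accuracy is then guaranteed, and a poor model can show
itself only through a long running time.

There are several limitations. Each run of Algorithm \ref{alg.ghost} has bounded
cost, but Algorithms \ref{alg.var} and \ref{alg.mcmc} do not; by Theorem
\ref{thm.lower}(i), no reliable method has a bound that is uniform over models.
Jump processes with unbounded hidden counts need either a truncation or an
envelope derived from their structure. The constant $K_t$ can grow exponentially
with the dimension of the hidden state. Our numerical constants have not been
optimised.

The Bayes factor bound can be pessimistic for a persistently mis-specified
model. For example, in the setting of Theorem \ref{thm.lower}(i), suppose that
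all initial and transition probabilities among compatible states are at least
$\delta$. Then \eqref{eqn.Lfinite} gives $R=O(T/\delta)$, whatever the Bayes
factor.

Finally, we scale the effort at all times together. The proof of Theorem
\ref{thm.cert} is unchanged if $\ess$ and $m_+$ depend on $t$, and a failed run
reveals a time at which a ghost intervened. We do not know whether this
information can be used to reduce the factor $KT$ between our upper and lower
bounds.

\appendix

\section{Proof of Theorem \ref{thm.cert}}
\label{app.cert}

Write $\E^x$ for expectation under the conditional filter given $x=x_{1:T}$, and
$\cF_t$ for the history up to time $t$. The two lemmas below hold even when
$P=0$. The first is the change of measure of \citet{ADH2010}, adapted to random
sample sizes and ghosts.

\begin{lemma}
\label{lem.spine}
For any $c\ge0$ and measurable $F\ge0$,
\[
\E\big[U_T\,\ind(\mathrm{pass})\,F(X^*_{1:T},U_T)\big]
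=\int\gamma(\md x)\,\E^x[F(x,U_T)].
\]
\end{lemma}

\textbf{Proof}: Let $\gamma_t$ be $\gamma$ with $T$ replaced by $t$, let
$\Xi_t:=(U_t,\eta_{t+1})$, and set
\[
\Gamma_t:=\frac{U_{t-1}}{n_t}\sum_{j=1}^{n_t}
\ind(x_t^j\text{ is genuine})\,w_t(x_t^j)\,
\delta_{\text{ancestral path of }x_t^j}.
\]
Both $\gamma_0$ and $\Gamma_0$ are unit masses on the empty path. If the filter
has died, set $\Gamma_t=0$; such outcomes contribute nothing below. Given
$\cF_t$, the probability that a draw from $\eta_{t+1}$ is genuine and has its
path in $\md x_{1:t+1}$ is
\begin{equation}
\label{eqn.child}
\Gamma_t(\md x_{1:t})\,p_{t+1}(\md x_{t+1}|x_t)/U_t.
\end{equation}
We show by induction that, for all $F\ge0$,
\begin{equation}
\label{eqn.induct}
\E\int\Gamma_t(\md x_{1:t})F(x_{1:t},\Xi_t)
=\int\gamma_t(\md x_{1:t})\,\E^x[F(x_{1:t},\Xi_t)].
\end{equation}
This is trivial for $t=0$. Given $\cF_{t-1}$, the draws at time $t$, together
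with their ancestors, are independent and identically distributed. Permuting the
first $k$ of them changes neither the event $\{n_t=k\}$ nor, on that event,
$\Xi_t$. On the left of \eqref{eqn.induct} we may therefore replace the average
over $j$ with its first term.

Let $\widetilde F(x_{1:t},\Xi_{t-1})$ be the mean of $F(x_{1:t},\Xi_t)$ when
step $t$ is run from $\Xi_{t-1}$ with its first draw fixed at $x_t$. By
\eqref{eqn.child}, the left-hand side of \eqref{eqn.induct} equals
\[
\E\int\Gamma_{t-1}(\md x_{1:t-1})\int p_t(\md x_t|x_{t-1})\,w_t(x_t)\,
\widetilde F(x_{1:t},\Xi_{t-1}).
\]
By the inductive hypothesis this is
$\int\gamma_t(\md x_{1:t})\E^x[\widetilde F(x_{1:t},\Xi_{t-1})]$. The definition
of the conditional filter now gives \eqref{eqn.induct}. The lemma follows from
\eqref{eqn.child} and \eqref{eqn.induct} with $t=T$. $\square$

\begin{lemma}
\label{lem.moments}
For every path $x$ with positive weights,
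\[
\E^x[\Phat]\le L(1),\qquad\E^x[\Uhat]\le L(6),\qquad\E^x[1/\Uhat]\le1/L(1).
\]
The same bounds hold for the unconditional filters.
\end{lemma}

\textbf{Proof}: For $\lambda>0$, let $Z_t:=U_t\,\eta_{t+1}(h_{t+1}^\lambda)$, so
that $Z_0=L(\lambda)$ and $Z_T=U_T$. At step $t$, apply Proposition
\ref{prop.one} conditionally on $\cF_{t-1}$, with
\[
\eta=\eta_t,\qquad g(x)=w_t(x)\,p_{t+1}(h^\lambda_{t+1}|x),\qquad
H=K_t\,\nu_t(h^\lambda_{t+1}).
\]
Backward induction in \eqref{eqn.L} shows that $0<H<\infty$, and Assumption
\ref{ass.env} gives $g\le H$. Moreover,
\[
Z_t=U_{t-1}A_c,\qquad Z_{t-1}=U_{t-1}\{\eta_t(g)+\lambda H\eta_t(r_t)\}.
\]
With $\lambda=c+1$, \eqref{eqn.up} shows that $Z_t$ is a supermartingale, which
gives the first two bounds. With $c=5$ and $\lambda=1$, \eqref{eqn.down} shows
that $1/Z_t$ is a supermartingale, which gives the third. For the unconditional
filters, condition also on the first draw at time $t$. $\square$

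We can now prove the theorem. Part (i) follows from Lemma \ref{lem.moments},
$L(1)\ge P$ and Markov's inequality. Taking $F(x,u)=1/u$ in Lemma
\ref{lem.spine} gives
\[
\alpha=\int\gamma(\md x)\,\E^x[1/\Uhat].
\]
By Lemma \ref{lem.moments} and Jensen's inequality, the integrand lies between
$1/L(6)$ and $1/L(1)$. This proves (ii). For (iii), set $c=0$ and take $F=1$,
then $F=u$, then $F=\ind(x\in A)/u$. This gives $\E[\Phat]=P$ and
\[
\E[\Phat^2]=\int\gamma(\md x)\,\E^x[\Phat]\le PL(1),\qquad
\Prob(X^*_{1:T}\in A)=\int_A\gamma(\md x)\,\E^x[1/\Phat]
\ge\frac{\gamma(A)}{L(1)}.
\]
The last step uses Jensen's inequality in the manner of \citet{ALV2018}. The
comparisons with $\alpha$ follow from (ii). $\square$

\section{Proof of Theorem \ref{thm.var}}
\label{app.var}

Any polynomial $D$ with non-negative coefficients and $D(0)=0$ satisfies
\begin{equation}
\label{eqn.convex}
D(\epsilon\lambda)\le\epsilon D(\lambda),\qquad0\le\epsilon\le1,\ \lambda\ge0.
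\end{equation}

\begin{lemma}
\label{lem.double}
Let $D$ be such a polynomial and let $R:=\inf\{z\ge1:D(1/z)\le1\}$. At each
stage $k=0,1,\dots$, perform two trials, all trials being independent. Suppose
that their success probability, $\alpha_k$, satisfies
\[
\frac1{1+D(6\cdot2^{-k})}\le\alpha_k\le\frac1{1+D(2^{-k})}.
\]
If $J$ is the first stage at which both succeed, then $\E[2^J]\le60R$ and
$\E[D(2^{-J})]\le2$.
\end{lemma}

\textbf{Proof}: By continuity, $R<\infty$ and $D(1/R)\le1$. Let $k_0$ be the
least integer with $2^{k_0}\ge12R$. For $k\ge k_0$, \eqref{eqn.convex} gives
\[
1-\alpha_k^2\le2D(6\cdot2^{-k})\le12R\,2^{-k}\le2^{-(k-k_0)}.
\]
Thus $\Prob(J>k_0+i)\le12R\,2^{-(k_0+i)}\,2^{-i(i-1)/2}$ for $i\ge0$, and
\[
\E[2^J]=1+\sum_{k\ge0}2^k\,\Prob(J>k)
\le2^{k_0}+12R\sum_{i\ge0}2^{-i(i-1)/2}\le24R+36R.
\]
For the second bound we may assume that $D\not\equiv0$. Let $D_k:=D(2^{-k})$ and
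let $\psi(v):=e^v/(1+e^v)^2$. Since $\Prob(J=k)\le\alpha_k^2$,
\[
\E[D_J]\le\sum_{k\ge0}\frac{D_k}{(1+D_k)^2}=\sum_{k\ge0}\psi(\log D_k).
\]
By \eqref{eqn.convex}, the points $\log D_k$ are at least $\log2$ apart. The
function $\psi$ is a unimodal probability density with maximum $1/4$. Its
integral between two neighbouring points is at least $\log2$ times the smaller
of its two values there. These smaller values account for every term of the sum
except the largest. The sum is therefore at most $1/4+1/\log2<2$. $\square$

Set $D(\lambda):=L(\lambda)/P-1$. Theorem \ref{thm.cert}(ii), applied at scale
$2^k$, verifies the hypothesis of the lemma, and its $R$ is that of
\eqref{eqn.R}. Given $J$, the final run is unbiased. By Theorem
\ref{thm.cert}(iii) and \eqref{eqn.convex},
\[
\Vrel\le\E[D(2^{-J}/b)]\le\E[D(2^{-J})]/b\le2/b.
\]
The same theorem and Jensen's inequality give
\[
\Prob(X^*_{1:T}\in A)\ge\pi(A)\,\E\Big[\frac1{1+D(2^{-J}/b)}\Big]
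\ge\frac{\pi(A)}{1+2/b}.
\]
The number of simulations is at most
$Tm_+(2\sum_{k=0}^J2^k+b2^J)\le(b+4)Tm_+2^J$. $\square$

\section{Proof of Theorem \ref{thm.mcmc}}
\label{app.mcmc}

Fix $\theta$ and $\theta'$ with $a,a'>0$, and put
$\Phi(\lambda):=aL_\theta(\lambda)+a'L_{\theta'}(\lambda)$. We may assume that
$\Phi(0)>0$, since $P_\theta>0$ almost surely under $\Pi$.

\textbf{The trials}. Apply Lemma \ref{lem.spine} to each filter in turn, holding
the output of the other fixed. A trial at scale $z$ succeeds with probability
\[
a\int\gamma_\theta(\md x)\,\E^{x}\Big[\frac1{a\Uhat+a'\Uhat'}\Big]
+a'\int\gamma_{\theta'}(\md x')\,\E^{x'}\Big[\frac1{a\Uhat+a'\Uhat'}\Big],
\]
where in each term only the indicated filter is conditional. By Lemma
\ref{lem.moments} and Jensen's inequality, each expectation is at least
$1/\Phi(6/z)$. For an upper bound, use
\[
\frac1{u+u'}\le\frac{\beta^2}u+\frac{(1-\beta)^2}{u'},\qquad
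\beta:=\frac{aL_\theta(1/z)}{\Phi(1/z)},
\]
with $u=a\Uhat$ and $u'=a'\Uhat'$. Lemma \ref{lem.moments} then shows that each
expectation is at most $1/\Phi(1/z)$. The success probability thus lies between
$\Phi(0)/\Phi(6/z)$ and $\Phi(0)/\Phi(1/z)$. Lemma \ref{lem.double} applies with
$D=\Phi/\Phi(0)-1$; call its constant $R(\theta,\theta')$. With
\eqref{eqn.convex}, it gives
\begin{equation}
\label{eqn.pair}
\E[2^J]\le60R(\theta,\theta'),\qquad
\E[\Phi(2^{-J}/b)]\le(1+2/b)\,\Phi(0).
\end{equation}
The law of $J$ does not depend on the current path, and is symmetric in $\theta$
and $\theta'$.

\textbf{Reversibility and minorisation}. Let $\E^{x,x'}$ average over $J$ and
over independent conditional Frankenfilters at scale $b2^J$, one at $\theta$
given $x$ and one at $\theta'$ given $x'$. Apply Lemma \ref{lem.spine} to the
filter at $\theta'$. The kernel of accepted moves is
\begin{equation}
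\label{eqn.accepted}
q(\theta'|\theta)\,\md\theta'\,\gamma_{\theta'}(\md x')\;
a'\,\E^{x,x'}\Big[\frac{1}{\max(a\Phat,a'\Phat')}\Big].
\end{equation}
Multiplying by $\Pi(\md\theta,\md x)$ gives
\[
\frac{aa'}{\overline P}\,
\E^{x,x'}\Big[\frac{1}{\max(a\Phat,a'\Phat')}\Big]\,
\gamma_\theta(\md x)\,\gamma_{\theta'}(\md x')\,\md\theta\,\md\theta'.
\]
This is symmetric, so $\mathsf G$ is reversible. Jensen's inequality, Lemma
\ref{lem.moments} and \eqref{eqn.pair} yield
\[
\E^{x,x'}\Big[\frac{1}{\max(a\Phat,a'\Phat')}\Big]
\ge\frac1{\E^{x,x'}[a\Phat+a'\Phat']}
\ge\frac1{\E[\Phi(2^{-J}/b)]}\ge\frac{b}{(b+2)\Phi(0)}.
\]
Substituting into \eqref{eqn.accepted} proves \eqref{eqn.minor}.

\textbf{Comparison with the ideal chain}. We compare Dirichlet forms, following
\citet{Tierney1998}. For $g\in L^2(\Pi)$, let $\bar g(\theta)$ and
$\sigma_g^2(\theta)$ be the mean and variance of $g(\theta,\cdot)$ under
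$\pi_\theta$. Let $A(\theta)$ be the overall acceptance probability of
$\mathsf M$ from $\theta$. Barker's acceptance probability is at least half of
that of Metropolis--Hastings. For independent $X\sim\pi_\theta$ and
$X'\sim\pi_{\theta'}$,
\[
\E[\{g(\theta,X)-g(\theta',X')\}^2]
=\{\bar g(\theta)-\bar g(\theta')\}^2+\sigma_g^2(\theta)+\sigma_g^2(\theta').
\]
Hence, by \eqref{eqn.minor} and the reversibility of $\mathsf M$,
\begin{equation}
\label{eqn.dirichlet}
\cE_{\mathsf G}(g)\ge\frac{b}{2b+4}
\big\{\cE_{\mathsf M}(\bar g)+\Pi(A\sigma_g^2)\big\}.
\end{equation}
For a set $S$ of parameter values,
\[
\Gap(\mathsf M)\,\Pi(S)\{1-\Pi(S)\}\le\cE_{\mathsf M}(\ind_S)\le\Pi(A\ind_S).
\]
The posterior for $\theta$ has no atoms, so every set of positive mass has
subsets of arbitrarily small positive mass. It follows that
$A\ge\Gap(\mathsf M)$ almost surely. Since
$\Var[g]=\Var[\bar g]+\Pi(\sigma_g^2)$, \eqref{eqn.dirichlet} gives the bound on
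the gap.

For any reversible $\mathsf K$ and centred $\phi$, the spectral representation
of the asymptotic variance \citep{KV1986} gives
\[
v(\phi,\mathsf K)+\Var[\phi]
=2\sup_g\{2\langle\phi,g\rangle-\cE_{\mathsf K}(g)\},
\]
where both sides may be infinite. If $\phi$ depends only on $\theta$ then
$\langle\phi,g\rangle=\langle\phi,\bar g\rangle$. Insert \eqref{eqn.dirichlet},
drop its last term and rescale $\bar g$ to obtain the bound on
$v(\phi,\mathsf G)$. $\square$

\section{Proof of Theorem \ref{thm.cost}}
\label{app.cost}

Let $\lambda_0:=m_+/(\Lambda T)$. By \eqref{eqn.Lambda},
$\lambda_0r_t(x)K_t\le\rho_t(y_t|x)/T$. Each step of \eqref{eqn.L} with
$\lambda=\lambda_0$ is therefore at most $1+1/T$ times the corresponding step of
the backward recursion for the alternative model. Hence
\begin{equation}
\label{eqn.alt}
P_\theta\le L_\theta(\lambda_0)\le(1+1/T)^T\Palt_\theta\le e\Palt_\theta.
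\end{equation}
With $D=L_\theta/P_\theta-1$, this says that $e\BF_\theta\ge1$ and
$D(\lambda_0)\le e\BF_\theta$. By \eqref{eqn.convex},
$D\{\lambda_0/(e\BF_\theta)\}\le1$, so
\[
m_+R\le m_++e\Lambda T\,\BF_\theta.
\]
Theorem \ref{thm.var} now gives the first bound.

By \eqref{eqn.alt}, the same argument applies to $\Phi$ and gives
\[
m_+R(\theta,\theta')\le m_++e\Lambda T\,B(\theta,\theta'),\qquad
B(\theta,\theta'):=\frac{a\Palt_\theta+a'\Palt_{\theta'}}{aP_\theta+a'P_{\theta'}},
\]
where we set $B=0$ if the denominator vanishes. At stationarity,
$(\theta,\theta')$ has density $aP_\theta/\overline P$. Since $B$ is symmetric,
\[
\E[B]=\frac1{2\overline P}\iint(aP_\theta+a'P_{\theta'})\,B\,
\md\theta\,\md\theta'
\le\frac1{2\overline P}\iint(a\Palt_\theta+a'\Palt_{\theta'})\,
\md\theta\,\md\theta'=\overline{\BF}.
\]
An iteration uses at most $2(b+4)Tm_+2^J$ simulations, so \eqref{eqn.pair} gives
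the second bound.

Finally, $\Palt_\theta$ is a probability density for $y_{1:T}$, because $\rho_t$
and $\nu_t$ do not depend on later observations. The mean of $\BF_\theta$ under
the model is the integral of this density over $\{P_\theta>0\}$, which is at
most $1$. The same argument applies to $\overline{\BF}$. $\square$

\section{Proof of Theorem \ref{thm.lower}}
\label{app.lower}

In each part we construct a second model, with likelihood $P'>3P$ or
$0<P'<P/3$. The two intervals in the definition of reliability are then
disjoint, so the laws of the output under the two models are at total variation
distance at least $1/2$. We may assume that $N<\infty$. When $t=1$, read
$p_t(\cdot|x_{t-1})$ as $p_1$.

\textbf{Part (i)}. Here $r_t=1/2$, and \eqref{eqn.finite} and \eqref{eqn.L} give
\begin{equation}
\label{eqn.Lfinite}
L(\lambda)=\sum_{x_1\in C_1}\cdots\sum_{x_T\in C_T}\;
\prod_{t=1}^T\{p_t(x_t|x_{t-1})+\lambda/2\}.
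\end{equation}
Suppose that $R>6KT$, since otherwise there is nothing to prove. Then
$L(1/R)=2P$, and $L(6/R)\ge7P$ by \eqref{eqn.convex}. Put $u:=3/R$, so that
$KTu<1/2$, and define
\[
p_t'(x'|x):=(1-|C_t|u)\,p_t(x'|x)+u\,\ind(x'\in C_t).
\]
On $C_t$ we have $p_t'\ge(1-Ku)(p_t+u)$, so $P'\ge(1-KTu)L(6/R)>3P$.

Run the method on both models with the same internal randomness, coupling each
pair of draws maximally until the runs first differ. Each draw causes a
difference with probability at most $Ku$, so the runs differ with probability at
most $KuN$. Hence $KuN\ge1/2$; that is, $R\le6KN$.

\textbf{Part (ii)}. Let $\epsilon:=2/T\le1/2$. In each kernel at time $t$,
reduce the probability of the observed state to $(1-\epsilon)/d$, and share the
remainder equally among the other states. Then $P'/P=(1-\epsilon)^T<1/3$. The
Kullback--Leibler divergence of one original draw from one modified draw is at
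most the corresponding $\chi^2$ divergence, which is
\[
\frac{(\epsilon/d)^2}{\frac{1-\epsilon}d\big(1-\frac{1-\epsilon}d\big)}
\le\frac{4\epsilon^2}d=\frac{16}{dT^2}.
\]
By the chain rule, the divergence between the laws of the two runs is at most
$16N/(dT^2)$. By Pinsker's inequality it is at least $1/2$.

\textbf{Part (iii)}. Fix $\delta>0$. Since $N<\infty$ and each $C_t$ is
infinite, we can choose $x_t^\circ\in C_t$, $t=1,\dots,T$, such that the
expected total number of draws from the kernels $p_{t+1}(\cdot|x_t^\circ)$,
$t<T$, is below $\delta$. Replace $p_1$ with $(1-4P)p_1+4P\delta_{x_1^\circ}$,
and each $p_{t+1}(\cdot|x_t^\circ)$ with a point mass at $x_{t+1}^\circ$. Then
$P'\ge4P$. The coupling in part (i) gives $4PN+\delta\ge1/2$, and we let
$\delta\downarrow0$. $\square$

\end{document}
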